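\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{problemassumption}{Problem Assumption}
\newtheorem{modelassumption}{Model Assumption}
\newtheorem{stepassumption}{Step Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algo}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\Spos}{\mathcal{S}_{>0}}
\newcommand{\Sneg}{\mathcal{S}_{\leq 0}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\flow}{f_{\mathrm{low}}}
\newcommand{\skcp}{s_{k,\mathrm{cp}}}
\renewcommand{\labelenumi}{\textup{(\arabic{enumi})}}

\title{A Short Proof of the Structured Complexity Bound\\ for the Modified Quasi-Newton Method R2N}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
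\maketitle

\begin{abstract}
We give a short, self-contained proof of the structured complexity bound of Rahbarnia, Monnet and Orban for R2N, a quasi-Newton method with quadratic regularization and an Armijo-Goldstein line search along directions of nonpositive curvature.
The bound counts positive-curvature, nonpositive-curvature and rejected steps separately, and permits unbounded model Hessians.
We observe that, after a line search, the ratio of actual to predicted decrease never exceeds the Goldstein parameter.
All three counts then follow from one identity for that ratio.
No constant gets worse, and a restriction on the Goldstein parameter disappears.
To prove sharpness, we use two explicit functions in place of Hermite interpolation.
The second also shows that the bound for inexact curvature is sharp, a question that had been left open.
\end{abstract}

\section{Introduction}

Our subject is the worst-case cost of the method R2N of Rahbarnia, Monnet and Orban~\cite{rmo} on the problem
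\[
  \underset{x \in \R^n}{\text{minimize}} \ f(x),
\]
where $f \in C^1$ is bounded below.
R2N takes steps that decrease a regularized quadratic model, and switches to a line search when it finds that the model has nonpositive curvature along some direction.
The main result of~\cite{rmo} bounds the number of iterations of each kind that precede the first iterate with $\|\nabla f(x_k)\| \leq \epsilon$.
Accepted positive-curvature steps number $O(\epsilon^{-2/(1-p)})$, where $0 \leq p < 1$ measures the growth of the model Hessians, and the bound is exponential in $\epsilon^{-2}$ when $p = 1$.
Accepted nonpositive-curvature steps number $O(\epsilon^{-(2+\zeta)/(1+\zeta)})$, where $0 < \zeta \leq 1$ measures the accuracy of the model Hessians.
Rejected steps are bounded in terms of accepted ones.

The original proof joins two separate analyses.
One estimates the step length returned by the line search.
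The other is the complexity theory of a proximal method for nonsmooth problems~\cite{dho}, which is cited and has to be carried over to an algorithm with a line search.
Sharpness rests on Hermite interpolation theorems.
Our treatment has the following features:
\begin{itemize}
  \item a single identity, read in two ways in Lemma~\ref{lem:key}, controls both the regularization parameter and the line search;
  \item no outside result is used, and there is no need for a prior convergence theorem or for a separate study of runs with finitely many accepted steps;
  \item every bound holds with the original constant or a better one, and for all values of the Goldstein parameter;
  \item the worst-case examples are a parabola and a parabola plus a sinusoid, and they cover all $0 \leq p \leq 1$ and $0 < \zeta \leq 1$.
\end{itemize}

\subsection*{Related Research}

The algorithm, the assumptions and the form of Theorem~\ref{thm:main} are those of~\cite{rmo}, which contains the only earlier proof of the structured bound that we know.
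Diouane, Habiboullah and Orban~\cite{dho} obtain the bounds that~\cite{rmo} applies to positive-curvature and rejected steps, under a growth condition of the type introduced by Leconte and Orban~\cite{lo}.
We keep their plan, which is to bound the regularization parameter and then add up the decreases.
That plan is standard, and the way rejected steps are counted is found in Cartis, Gould and Toint~\cite{cgt11}.
Curtis, Lubberts and Robinson~\cite{clr} give concise analyses of trust-region methods, with bounded Hessians and no line search.

Royer and Wright~\cite{rw} obtain a decrease of order $\epsilon^{3/2}$ along a gradient direction of small curvature, and Liu and Roosta~\cite{lr} study the directions of nonpositive curvature produced by MINRES\@.
That the Goldstein condition excludes short steps is classical~\cite{goldstein}; see Neumaier and Kimiaei~\cite{nk} for a recent account based on the Goldstein quotient and an angle condition.
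What we add is the comparison of that quotient with the acceptance ratio, which lets one argument serve for both kinds of steps.

Cartis, Gould and Toint~\cite{cgt18} construct examples of slow convergence by interpolation, including examples with exponent $(2+\zeta)/(1+\zeta)$ for a class of second-order methods on functions with H\"older-continuous Hessian.
We borrow the model Hessians and the affine sequence of gradients in our examples from~\cite{rmo}.
Rescaling a function to adjust its gradient and its Lipschitz constants is a common device in lower bounds; see Carmon, Duchi, Hinder and Sidford~\cite{cdhs}.

\subsection*{Organization of the Paper}

We describe the two kinds of steps in \S\ref{sec:models} and the algorithm in \S\ref{sec:algorithm}.
The complexity bound is stated and proved in \S\ref{sec:complexity}.
The examples occupy \S\ref{sec:slow-pos} and \S\ref{sec:slow-neg}, and \S\ref{sec:discussion} contains closing remarks.

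\subsection*{Notation}

Norms are Euclidean for vectors and spectral for matrices, and $|\calS|$ is the number of elements of a set $\calS$.
We write $g_k := \nabla f(x_k)$ and $\Delta := f(x_0) - \flow$, where $\flow$ is a lower bound on $f$.
A positive number divided by zero is $+\infty$.

\section{Models and Predicted Decrease}
\label{sec:models}

Let $g_k \neq 0$.
Given a symmetric matrix $B_k$ and a parameter $\sigma_k > 0$, the models are
\[
  \varphi_k(s) := f(x_k) + g_k^T s + \tfrac12 s^T B_k s,
  \qquad
  m_k(s) := \varphi_k(s) + \tfrac12 \sigma_k \|s\|^2,
\]
and the decrease predicted for a step $s_k$ is $\xi_k := \varphi_k(0) - \varphi_k(s_k)$.
Fix constants $0 < \theta_1 < 1$, $0 < \tau_0 \leq 1$, $0 < \kappa_1 \leq \kappa_2$ and $0 < \rho_L < \rho_U < 1$, and put
\[
  \nu_k := \theta_1 / (\|B_k\| + \sigma_k), \qquad \kappa := \kappa_1 / \kappa_2 .
\]

\begin{definition}[Model Step]
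A \emph{model step} is a vector $s_k$ such that
$m_k(0) - m_k(s_k) \geq \tau_0 \, (m_k(0) - m_k(-\nu_k g_k))$.
\end{definition}

One example is the \emph{Cauchy step} $\skcp$, which is the minimizer of $m_k$ along $-g_k$ if $g_k^T (B_k + \sigma_k I) g_k > 0$, and is $-\nu_k g_k$ otherwise.
By the choice of $\nu_k$, we have $m_k(0) - m_k(-\nu_k g_k) \geq (1 - \frac12 \theta_1) \nu_k \|g_k\|^2$.
As $\xi_k \geq m_k(0) - m_k(s_k)$, model steps satisfy
\begin{equation}
  \label{eq:cauchy}
  \xi_k \geq \tau \nu_k \|g_k\|^2
\end{equation}
with $\tau = \tau_0 (1 - \frac12 \theta_1)$.
Below, $\tau$ may be any positive constant with this property.

\begin{definition}[Line-Search Step]
A \emph{line-search step} is a positive multiple $s_k$ of a direction $d_k$ with
\[
  g_k^T d_k \leq -\kappa_1 \|g_k\|^2, \qquad
  \|d_k\| \leq \kappa_2 \|g_k\|, \qquad
  d_k^T (B_k + \sigma_k I) d_k \leq 0,
\]
that satisfies the Armijo-Goldstein conditions
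\begin{equation}
  \label{eq:ag}
  \rho_L \, |g_k^T s_k| \leq f(x_k) - f(x_k + s_k) \leq \rho_U \, |g_k^T s_k|.
\end{equation}
\end{definition}

Such a step has $g_k^T s_k < 0$ and $s_k^T B_k s_k \leq 0$, so that
\begin{equation}
  \label{eq:angle}
  \xi_k \geq |g_k^T s_k| \geq \kappa \, \|g_k\| \, \|s_k\|.
\end{equation}
Steps of either kind satisfy $m_k(s_k) < m_k(0)$.
Hence they are nonzero, and
\begin{equation}
  \label{eq:reg}
  \xi_k \geq \tfrac12 \sigma_k \|s_k\|^2 > 0.
\end{equation}

\section{Algorithm Statement}
\label{sec:algorithm}

In this terminology, \cite[Algorithm~4.1]{rmo} reads as follows.

\begin{algo}[R2N]
\label{alg:r2n}
The data are $x_0 \in \R^n$, $\sigma_0 > 0$, $0 \leq \sigma_{\min} \leq \sigma_0$, $\theta_2 > 1$, $0 < \eta_1 \leq \eta_2 < 1$ and $0 < \gamma_3 \leq 1 < \gamma_1 \leq \gamma_2$.
For $k = 0, 1, \ldots$, as long as $g_k \neq 0$:
\begin{enumerate}
  \item Select $B_k = B_k^T$, and a model step or a line-search step $s_k$.
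    If $\|s_k\| > \theta_2 \|\skcp\|$, replace $s_k$ with the model step $\skcp$.
  \item Let $\rho_k := (f(x_k) - f(x_k + s_k)) / \xi_k$.
    Put $x_{k+1} := x_k + s_k$ if $\rho_k \geq \eta_1$, and $x_{k+1} := x_k$ otherwise.
  \item Pick $\sigma_{k+1}$ in $[\gamma_3 \sigma_k, \sigma_k]$ if $\rho_k \geq \eta_2$, in $[\sigma_k, \gamma_1 \sigma_k]$ if $\eta_1 \leq \rho_k < \eta_2$, and in $[\gamma_1 \sigma_k, \gamma_2 \sigma_k]$ if $\rho_k < \eta_1$.
    Raise it to $\sigma_{\min}$ if it is smaller.
\end{enumerate}
\end{algo}

Iteration $k$ is \emph{successful} if $\rho_k \geq \eta_1$, and \emph{very successful} if $\rho_k \geq \eta_2$.

\section{Structured Worst-Case Complexity}
\label{sec:complexity}

Let $\calS$ and $\calU$ be the sets of successful and unsuccessful iterations, and let
\[
  \Spos := \{ k \in \calS \mid s_k^T (B_k + \sigma_k I) s_k > 0 \},
  \qquad
  \Sneg := \calS \setminus \Spos .
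\]
Steps with $k \in \Spos$ are necessarily model steps.
For $\epsilon > 0$, let $k_\epsilon$ be the first $k$ such that $\|g_k\| \leq \epsilon$, or $+\infty$ if there is none.
We write $\calS(\epsilon)$, $\Spos(\epsilon)$, $\Sneg(\epsilon)$ and $\calU(\epsilon)$ for the sets above restricted to $k < k_\epsilon$.

The assumptions are those of~\cite[\S7]{rmo}.
The first two serve for positive-curvature and rejected steps.\footnote{In~\cite{rmo}, Problem Assumption~\ref{pa:grad} is printed with $f(x_{k+1})$ in place of $f(x_k + s_k)$. Our proof covers that reading too. It differs only for $k \in \calU$, where it says that $|g_k^T s_k| \leq \frac12 L_g \|s_k\|^2$. Then $\xi_k \leq \frac12 (L_g + \|B_k\|) \|s_k\|^2$, and~\eqref{eq:reg} gives~\eqref{eq:key-sigma}, which is all that we draw from the assumption.}

\begin{problemassumption}
\label{pa:grad}
For some $L_g \geq 0$ and all $k$,
\[
  |f(x_k + s_k) - f(x_k) - g_k^T s_k| \leq \tfrac12 L_g \|s_k\|^2 .
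\]
\end{problemassumption}

\begin{modelassumption}
\label{ma:growth}
For some $\mu > 0$ and $0 \leq p \leq 1$, and all $k$, we have $\|B_k\| \leq \beta_k := \mu (1 + n_k^p)$, where $n_k$ is the number of elements of $\Spos$ smaller than $k$.
\end{modelassumption}

The other three concern nonpositive-curvature steps.

\begin{problemassumption}
\label{pa:hess}
We have $f \in C^2$ and, for some $L_H \geq 0$ and all $k \in \Sneg$,
\[
  |f(x_k + s_k) - f(x_k) - g_k^T s_k - \tfrac12 s_k^T \nabla^2 f(x_k) s_k| \leq \tfrac16 L_H \|s_k\|^3 .
\]
\end{problemassumption}

\begin{modelassumption}
\label{ma:error}
For some $C_H > 0$ and $0 < \zeta \leq 1$, and all $k \in \Sneg$, we have $\|(\nabla^2 f(x_k) - B_k) s_k\| \leq C_H \|s_k\|^{1+\zeta}$.
\end{modelassumption}

\begin{stepassumption}
\label{sa:ls}
For all $k \in \Sneg$, $s_k$ is a line-search step.
\end{stepassumption}

The last assumption is not numbered in~\cite{rmo}.
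It is used in the proof of Theorem~2 there, and the remark after that proof excludes resets to the Cauchy step.
We say that \emph{curvature is exact} if $s_k^T B_k s_k = s_k^T \nabla^2 f(x_k) s_k$ for all $k \in \Sneg$.

The idea of the proof is that whenever $\rho_k$ stays below a constant less than one, the error in the model is at least a fixed fraction of $\xi_k$.
This is the case when $\sigma_k$ is about to increase, and it is also the case after every line search.

\begin{lemma}
\label{lem:key}
Under Problem Assumption~\ref{pa:grad}, if $\rho_k < \eta_2$, then
\begin{equation}
  \label{eq:key-sigma}
  (1 - \eta_2) \, \sigma_k \leq L_g + \|B_k\| .
\end{equation}
Under Problem Assumption~\ref{pa:hess}, Model Assumption~\ref{ma:error} and Step Assumption~\ref{sa:ls}, if $k \in \Sneg$, then $\rho_k \leq \rho_U$ and
\begin{equation}
  \label{eq:key-step}
  (1 - \rho_U) \, \kappa \|g_k\| \leq \tfrac16 L_H \|s_k\|^2 + \tfrac12 C_H \|s_k\|^{1+\zeta} .
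\end{equation}
If curvature is exact, Model Assumption~\ref{ma:error} and the last term may be dropped.
\end{lemma}

\begin{proof}
The definition of $\rho_k$ can be written
\begin{equation}
  \label{eq:identity}
  (1 - \rho_k) \, \xi_k = f(x_k + s_k) - \varphi_k(s_k).
\end{equation}
If $\rho_k < \eta_2$, the left side is at least $\frac12 (1 - \eta_2) \sigma_k \|s_k\|^2$ by~\eqref{eq:reg}, and the right side is at most $\frac12 (L_g + \|B_k\|) \|s_k\|^2$.
This is~\eqref{eq:key-sigma}.

If $k \in \Sneg$, then~\eqref{eq:ag} and~\eqref{eq:angle} give $\rho_k \xi_k \leq \rho_U |g_k^T s_k| \leq \rho_U \xi_k$.
The left side of~\eqref{eq:identity} is thus at least $(1 - \rho_U) \kappa \|g_k\| \|s_k\|$.
The right side is at most $\frac16 L_H \|s_k\|^3 + \frac12 s_k^T (\nabla^2 f(x_k) - B_k) s_k$, whose last term is at most $\frac12 C_H \|s_k\|^{2+\zeta}$, and is zero if curvature is exact.
This is~\eqref{eq:key-step}.
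\end{proof}

It remains to count.
The constants in the bound are
\begin{align*}
  c_1 & := \left( \frac{3 \kappa_1 (1 - \rho_U)}{L_H \kappa_2^3} \right)^{1/2}, &
  b_{\max} & := \max \left( \frac{\sigma_0}{1 + \|B_0\|}, \, \frac{\gamma_2 \max(1, L_g)}{1 - \eta_2} \right),
  \\
  c_2 & := \left( \frac{\kappa_1 (1 - \rho_U)}{C_H \kappa_2^{2+\zeta}} \right)^{1/(1+\zeta)}, &
  \kappa_s & := \frac{\Delta \, (b_{\max} + 2 \mu (1 + b_{\max}))}{\eta_1 \theta_1 \tau}.
\end{align*}

\begin{theorem}
\label{thm:main}
Apply Algorithm~\ref{alg:r2n} to $f \geq \flow$, and let $\epsilon > 0$.
\begin{enumerate}
  \item Let Problem Assumption~\ref{pa:hess}, Model Assumption~\ref{ma:error} and Step Assumption~\ref{sa:ls} hold, and put $\psi(t) := \rho_L \kappa_1 \min (c_1 t^{3/2}, \, c_2 t^{(2+\zeta)/(1+\zeta)})$.
    Then
    \[
      f(x_k) - f(x_{k+1}) \geq \psi(\|g_k\|) \ \text{ for all } k \in \Sneg,
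      \qquad
      |\Sneg(\epsilon)| \leq \Delta / \psi(\epsilon).
    \]
    With exact curvature in place of Model Assumption~\ref{ma:error}, the same is true of $\psi(t) := \sqrt2 \, \rho_L \kappa_1 c_1 t^{3/2}$.
  \item Let Problem Assumption~\ref{pa:grad} and Model Assumption~\ref{ma:growth} hold.
    Then
    \[
      |\Spos(\epsilon)| \leq
      \begin{cases}
        ((1 - p) \kappa_s \epsilon^{-2} + 1)^{1/(1-p)} - 1 & \text{if } 0 \leq p < 1, \\
        \exp(\kappa_s \epsilon^{-2}) - 1 & \text{if } p = 1.
      \end{cases}
    \]
  \item Under the assumptions of part~\textup{(2)}, if $\calS(\epsilon)$ is finite, then
    \[
      |\calU(\epsilon)| \leq \log_{\gamma_1} (b_{\max} / \sigma_0) + |\log_{\gamma_1} \gamma_3| \, |\calS(\epsilon)| + \log_{\gamma_1} \bigl(1 + \mu (1 + |\calS(\epsilon)|^p)\bigr).
    \]
\end{enumerate}
In particular, under all five assumptions, $k_\epsilon = |\Sneg(\epsilon)| + |\Spos(\epsilon)| + |\calU(\epsilon)|$ is finite.
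\end{theorem}

\begin{proof}
Since $\{f(x_k)\}$ is nonincreasing, the decreases over any set of iterations add up to at most $\Delta$.

(1) The right side of~\eqref{eq:key-step} is at most twice its larger term, so
\[
  \|s_k\| \geq \kappa_2 \min \bigl( c_1 \|g_k\|^{1/2}, \, c_2 \|g_k\|^{1/(1+\zeta)} \bigr).
\]
With exact curvature there is only one term, and $\|s_k\| \geq \sqrt2 \, \kappa_2 c_1 \|g_k\|^{1/2}$.
By~\eqref{eq:ag} and~\eqref{eq:angle}, the decrease is at least $\rho_L \kappa \|g_k\| \|s_k\| \geq \psi(\|g_k\|)$, which is at least $\psi(\epsilon)$ when $k < k_\epsilon$.

(2) We claim that, for all $k$,
\begin{equation}
  \label{eq:ceiling}
  \sigma_k \leq b_{\max} (1 + \beta_k).
\end{equation}
This holds for $k = 0$, and the right side is nondecreasing.
If $\sigma_{k+1} > \sigma_k$, then $\rho_k < \eta_2$, and~\eqref{eq:key-sigma} gives $\sigma_{k+1} \leq \gamma_2 \sigma_k \leq b_{\max} (1 + \beta_k)$.
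The claim follows by induction.

If $k$ is the $j$th element of $\Spos(\epsilon)$, then $\beta_k \leq 2 \mu j^p$, and~\eqref{eq:cauchy} and~\eqref{eq:ceiling} give
\[
  f(x_k) - f(x_{k+1}) \geq \eta_1 \xi_k
  \geq \frac{\eta_1 \theta_1 \tau \epsilon^2}{\|B_k\| + \sigma_k}
  \geq \frac{\eta_1 \theta_1 \tau \epsilon^2}{b_{\max} + 2 \mu (1 + b_{\max})} \, j^{-p}.
\]
Hence every integer $0 \leq N \leq |\Spos(\epsilon)|$ satisfies
$\int_1^{N+1} t^{-p} \, \mathrm{d}t \leq \sum_{j=1}^N j^{-p} \leq \kappa_s \epsilon^{-2}$.
Solving for $N$ gives the bound.

(3) Let $K \leq k_\epsilon$ be an integer, and let $u$ iterations be unsuccessful before iteration $K$.
The parameter $\sigma_k$ is multiplied by at least $\gamma_1$ on those iterations, and by at least $\gamma_3$ on the others.
Since $\gamma_3 \leq 1$ and $n_K \leq |\calS(\epsilon)|$, \eqref{eq:ceiling} gives
\[
  \sigma_0 \, \gamma_1^{u} \, \gamma_3^{|\calS(\epsilon)|} \leq \sigma_K \leq b_{\max} \bigl(1 + \mu (1 + |\calS(\epsilon)|^p)\bigr).
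\]
Taking logarithms gives the stated bound on $u$, whatever the value of $K$.
\end{proof}

Parts~(2) and~(3) are \cite[Proposition~13]{rmo} and the inequality that follows it, with identical constants.
Part~(1) contains \cite[Theorems~2 and~3, Corollary~1]{rmo}.
There, $c_1$ and $c_2$ have $\kappa_1 - \kappa_2 \rho_U$ in place of $\kappa_1 (1 - \rho_U)$.
The former is never larger, and is positive only under the extra hypothesis $\rho_U < \kappa$.
For the value $\rho_U = 1 - 10^{-4}$ used in the experiments of~\cite{rmo}, that hypothesis confines $d_k$ to within one degree of $-g_k$.

\section{Slow Convergence along Positive Curvature}
\label{sec:slow-pos}

A flat parabola attains the order of the bound in Theorem~\ref{thm:main}(2).
For $p < 1$, we recover the iteration count of \cite[Theorem~4]{rmo}.

\begin{theorem}
\label{thm:slow-pos}
Let $0 < \epsilon \leq 1$.
Put $N := \lceil \epsilon^{-2/(1-p)} \rceil$ if $0 \leq p < 1$, and $N := \lfloor \exp(\epsilon^{-2}) \rfloor$ if $p = 1$.
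There is a run of Algorithm~\ref{alg:r2n} on a quadratic $f : \R \to \R$ with $k_\epsilon = N$, in which every step minimizes $m_k$, has positive curvature and is very successful.
Problem Assumption~\ref{pa:grad} and Model Assumption~\ref{ma:growth} hold with $L_g = \mu = 1$, and $\Delta$ is bounded independently of $\epsilon$.
\end{theorem}

\begin{proof}
Let
\[
  \Sigma := \sum_{j=1}^N j^{-p}, \qquad f(x) := \frac{x^2}{4 \Sigma}, \qquad B_k := (k+1)^p \leq 1 + k^p .
\]
The minimizer $s_k = -g_k / (B_k + \sigma_k)$ of $m_k$ is the Cauchy step.
As $f'' \leq \frac12 < B_k$, \eqref{eq:identity} gives $\rho_k \geq 1$.
We may therefore fix in advance any sequence $\{\sigma_k\}$ that very successful iterations allow.
Then
\[
  g_{k+1} = (1 - \omega_k) \, g_k, \qquad \omega_k := \frac{1}{2 \Sigma (B_k + \sigma_k)}, \qquad \sum_{k < N} \omega_k \leq \tfrac12 .
\]
For $x_0 > 0$, the $g_k$ are positive and strictly decreasing, and $g_N \geq (1 - \sum_{k<N} \omega_k) g_0 \geq \frac12 g_0$.
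Scale $x_0$ so that $g_N = \epsilon$.
Then $k_\epsilon = N$ and, with $\flow = 0$, $\Delta = \Sigma g_0^2 \leq 4 \Sigma \epsilon^2$.
Finally, $\Sigma \leq N^{1-p} / (1-p) \leq 2 \epsilon^{-2} / (1-p)$ if $p < 1$, and $\Sigma \leq 1 + \log N \leq 2 \epsilon^{-2}$ if $p = 1$.
\end{proof}

\section{Slow Convergence along Nonpositive Curvature}
\label{sec:slow-neg}

We now add a sinusoid to a flat parabola and let each step cover one period.
The case $\zeta = 1$ recovers the iteration count of \cite[Theorem~5]{rmo}, which also assumes $\eta_2 < \rho_U$.
The case $\zeta < 1$ answers a question raised at the end of~\cite{rmo}.

\begin{theorem}
\label{thm:slow-neg}
Let $\eta_2 < \rho_U$, $\sigma_{\min} = 0$, $\kappa_1 = \kappa_2 = 1$, $0 < \zeta \leq 1$ and $0 < \epsilon \leq 1$.
Put $N := \lceil \epsilon^{-(2+\zeta)/(1+\zeta)} \rceil$.
There is a run of Algorithm~\ref{alg:r2n} on an analytic $f : \R \to \R$, stopped at $k_\epsilon = N$, in which every step is a very successful line-search step.
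All five assumptions hold with constants independent of $\epsilon$, and $\Delta$ is bounded independently of $\epsilon$.
If $\zeta = 1$, then $B_k = f''(x_k)$.
\end{theorem}

\begin{proof}
Fix $\bar\rho$ strictly between $\max(\rho_L, \eta_2)$ and $\rho_U$, and then $0 < \delta \leq \theta_1 / (4\pi)$ so small that
\begin{equation}
  \label{eq:window}
  \bigl[ \, \bar\rho / (1 + 5\delta), \ \bar\rho + \delta \, \bigr] \subseteq [ \, \max(\rho_L, \eta_2), \ \rho_U \, ].
\end{equation}
With $\lambda := \epsilon^{1/(1+\zeta)}$ and a coefficient $\chi \in [-1, 1]$ to be chosen last, let
\[
  f(x) := \epsilon \lambda \, h(x / \lambda),
  \qquad
  h(t) := \frac{\delta t^2}{4 \pi N} - \bar\rho \, t - (1 - \bar\rho) \sin t + \chi \cos t .
\]
We check that the following is a run of the algorithm:
\[
  x_k := 2 \pi \lambda (k - N), \qquad s_k := 2 \pi \lambda, \qquad \sigma_k := \delta \epsilon / \lambda = \delta \lambda^\zeta, \qquad B_k := -\sigma_k .
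\]
With $w_k := 1 - k/N$, we have $g_k = -\epsilon (1 + \delta w_k)$, so $k_\epsilon = N$.
Let $k < N$.
Since $B_k + \sigma_k = 0$, the direction $d_k = -g_k$ is admissible.
The Cauchy step has length $\theta_1 |g_k| / (2 \sigma_k) \geq 2 \pi \lambda$, so no reset occurs.
After division by $2 \pi \epsilon \lambda$, the quantities $f(x_k) - f(x_{k+1})$, $|g_k s_k|$ and $\xi_k$ equal
\[
  \bar\rho + \tfrac12 \delta (w_k + w_{k+1}), \qquad 1 + \delta w_k, \qquad 1 + \delta w_k + \pi \delta,
\]
respectively.
The quotient of the first by either of the others lies in the left interval of~\eqref{eq:window}.
Hence~\eqref{eq:ag} holds, $\rho_k \geq \eta_2$, and the choice $\sigma_{k+1} = \sigma_k$ is allowed.

We turn to the constants.
From $h(-2\pi N) \leq 3 \pi N + 1$, $h \geq -2 - \pi N / \delta$ and $\epsilon \lambda N \leq 2$, we get $\Delta \leq 26 + 2\pi / \delta$ with $\flow = \inf f$.
Also $|f''| \leq 3 \lambda^\zeta \leq 3$, $|B_k| \leq 1$ and $|f''(x_k) - B_k| \leq 4 \lambda^\zeta \leq 4 s_k^\zeta$.
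We may thus take $L_g = 3$, $\mu = 1$, $p = 0$ and $C_H = 4$.

Only Problem Assumption~\ref{pa:hess} is left.
If $\zeta = 1$, take $\chi := \delta + \delta / (2 \pi N)$.
Then $f''(x_k) = B_k$ and $|f'''| \leq 2$, so $L_H = 2$ will do.
If $\zeta < 1$, take $\chi := -(1 - \bar\rho) / \pi$.
The second-order Taylor remainder over each step is then $2 \pi \epsilon \lambda (1 - \bar\rho + \pi \chi) = 0$, so any $L_H \geq 0$ will do.
\end{proof}

For $\zeta < 1$, the example relies on the fact that Problem Assumption~\ref{pa:hess} constrains only the steps taken.
The global Lipschitz constant of $f''$ grows as $\epsilon \to 0$.

\section{Discussion}
\label{sec:discussion}

The inequality $\rho_k \leq \rho_U$ also explains the hypotheses of Theorem~\ref{thm:slow-neg}.
First, no line-search step can be very successful if $\rho_U < \eta_2$.
Second, using~\eqref{eq:reg} to bound $\xi_k$ in the proof of~\eqref{eq:key-step} gives
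\[
  (1 - \rho_U) \, \sigma_k \leq \tfrac13 L_H \|s_k\| + C_H \|s_k\|^\zeta \qquad (k \in \Sneg).
\]
If $\sigma_{\min} > 0$, these steps are therefore bounded away from zero, and each decreases $f$ by at least $\frac12 \eta_1 \sigma_{\min} \|s_k\|^2$.
Under the assumptions of Theorem~\ref{thm:main}(1), $|\Sneg(\epsilon)|$ is then bounded independently of $\epsilon$.
The worst case for nonpositive curvature thus requires a regularization parameter that vanishes with $\epsilon$, as it does in our example and in that of~\cite{rmo}.

We have treated the structured complexity bound and its sharpness.
Convergence for merely $C^1$ objectives, which~\cite{rmo} quotes from~\cite{dho}, and the variant with fast local convergence are separate results that we neither use nor reprove.

\end{document}
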